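# Adapting to all unlabelled bounds on pleiotropy in Mendelian randomization with a known set of valid instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Mendelian randomization studies often have a few trusted instruments and many that may be pleiotropic. To benefit from the second group, an analyst usually bounds the number, size or sign of their direct effects, and each bound leads to a different estimator. We show that, up to constant factors, this choice can be avoided. We work with independent Gaussian two-sample summary data with comparable standard errors, a bounded causal effect, and a known valid set. Instruments may be individually weak, provided their average strength is bounded below and no additional variant is much stronger than average. The $p$ additional variants carry $\rho$ times the information of the valid set, where $2\le\rho\le p^{1-\epsilon}$. We determine, up to constants, the minimax risk and the shortest honest confidence interval under every restriction that is closed under permuting the standardised direct effects and shrinking them individually towards zero. A single estimator, which is not told the restriction, attains this risk up to a constant whenever the restriction makes the additional variants at least as useful as the valid ones. Otherwise it loses at most a factor of order $\log\rho$, which cannot be avoided. The bounds hold in finite samples, but their constants are large.

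## 1 Introduction

### 1.1 Background

Mendelian randomization (MR) treats genetic variants as instruments for an exposure. Its main weakness is pleiotropy: a variant may affect the outcome directly. Biology sometimes vouches for a small set of variants, while hundreds more predict the exposure through unknown mechanisms.

Patel, DiTraglia, Zuber and Burgess (2021) (henceforth PDZB) ask how best to trade the bias of these additional variants against their precision. They also ask how the answer, and the quality of inference, depend on what is assumed about pleiotropy. Extending DiTraglia (2016), they choose among candidate instrument sets by estimated mean square error (MSE), and they shorten confidence intervals with a support restriction. They do not determine the best achievable risk, or whether it can be achieved without knowing which assumption is true.

The second question matters because the available assumptions are numerous and not nested. One may limit the number of invalid variants (Kang et al., 2016; Bowden et al., 2016), the size of each direct effect (Conley et al., 2012), their direction (cf. Nevo and Rosen, 2012), or their sum of squares (PDZB). These limits can also be combined.

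### 1.2 Recent developments

One line of work finds optimal procedures for a given restriction. Donoho (1994) and Armstrong and Kolesár (2021) treat convex restrictions. In the Gaussian location model, Kotekal and Gao (2025) find the minimax rate when at most $k$ means are shifted, and Carpentier et al. (2021) do so when the shifts are also positive. These two papers are the closest to ours. They use different estimators, and each adapts to the single number $k$. They need no valid set and allow a constant fraction of large shifts, a regime in which our bounds fall back on the valid set. Wang et al. (2026) construct intervals for unknown $k$ from positivity certificates.

A second line studies the cost of not knowing the bias. With one unbiased and one possibly biased estimator, this cost is logarithmic in their relative efficiency (Brown and Low, 1996; Armstrong et al., 2025). With two possibly biased sources it is already linear (Chakraborty and Maity, 2026). One might therefore expect adaptation across many non-nested restrictions to be very costly.

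### 1.3 Scope of this paper

We show that adaptation is cheap as long as the restrictions do not say *which* variants are invalid. Under Assumptions 1–3 below, we prove three results.

First, one estimator satisfies an oracle inequality at every vector of direct effects (Theorem 1). Second, a lower bound determines the minimax risk under every unlabelled bound on pleiotropy, convex or not (Theorem 2). Together they show that the estimator is within a constant factor of minimax under all such bounds at once, whenever the additional variants are at least as useful as the valid ones (Corollary 1). Third, the same estimator yields honest intervals of optimal order, simultaneously over all such bounds (Theorem 3).

Several tools are borrowed. The correction for noise in the exposure associations follows the idea of Stefanski (1989), and estimation by pairwise tests follows Birgé (2006). Lower bounds by duality and moment matching go back to Lepski et al. (1999); see also Cai and Low (2011), Polyanskiy and Wu (2019) and Carpentier et al. (2021). Building polynomials by discretising a potential is classical (Totik, 1994). To our knowledge, the new ingredients are the comparison rule of Section 3.2 and Lemmas S.2–S.3. These lemmas turn any good score function into one whose *square* is also well behaved.

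Throughout, $c$ and $C$ are positive constants that depend only on the constant $K$ below and may change from line to line. We write $a\asymp b$ if $ca\le b\le Ca$. For a function $g$ and real $u$, let $g^*(u)=\max_{0\le\lambda\le1}|g(\lambda u)|$. All proofs are in the Supplementary Material.

## 2 Many weak instruments and bounds on pleiotropy

### 2.1 Two-sample summary data

Let $V$ be a non-empty set of valid variants, and let $S=\{1,\dots,p\}$ index the additional ones. The genetic associations satisfy $\beta_{Y_j}=\theta_0\beta_{X_j}+\tau_j$, where $\theta_0$ is the causal effect and $\tau_j$ is a direct effect. We observe estimates $\hat\beta_{X_j},\hat\beta_{Y_j}$ with known standard errors $\sigma_{X_j},\sigma_{Y_j}$. Put

$$x_j=\frac{\hat\beta_{X_j}}{\sigma_{X_j}},\quad y_j=\frac{\hat\beta_{Y_j}}{\sigma_{Y_j}},\quad \gamma_j=\frac{\beta_{X_j}}{\sigma_{X_j}},\quad t_j=\frac{\tau_j}{\sigma_{Y_j}},\quad r_j=\frac{\sigma_{X_j}}{\sigma_{Y_j}},$$

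and $t=(t_1,\dots,t_p)$. Fix a known constant $K\ge2$.

**Assumption 1** (summary data). *The variables $x_j\sim N(\gamma_j,1)$ and $y_j\sim N(\theta_0r_j\gamma_j+t_j,1)$, $j\in V\cup S$, are mutually independent. Also $t_j=0$ for $j\in V$, $|\theta_0|\le K$, and $1/K\le r_j\le K$.*

This is the model of Zhao et al. (2020) used by PDZB. We do not assume that $t$ is local to zero or unrelated to $\gamma$.

### 2.2 Valid and additional instruments

Let $\eta_V=\sum_{j\in V}\gamma_j^2$, $\eta_S=\sum_{j\in S}\gamma_j^2$ and $\rho=\eta_S/\eta_V$.

**Assumption 2** (instrument strength). *$\eta_V\ge|V|/K$, $\eta_S\ge p/K$, and $\max_{j\in S}\gamma_j^2\le K\eta_S/p$.*

Every variant may be weak, in the sense that $\gamma_j$ is bounded, and many may be irrelevant. The last condition cannot be dropped (Proposition 2).

**Assumption 3** (relative information). *$2\le\rho\le p^{1-1/K}$.*

The upper limit says that the valid set is worth at least $p^{1/K}$ average additional variants. If $\rho$ is bounded, the valid set alone is optimal up to a constant, so our results are informative when $\rho$ is large.

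### 2.3 Unlabelled bounds

**Definition** (unlabelled bound). *A non-empty set $\mathcal T\subseteq\mathbb R^p$ is an unlabelled bound if it is closed under permuting coordinates and under multiplying any one coordinate by a number in $[0,1]$.*

Examples are $\{\|t\|_0\le k\}$, $\{\|t\|_\infty\le a\}$, $\{\|t\|_2\le a\}$, $\{t\ge0\}$, and their unions and intersections. So is any list of statements such as "at most 20 effects exceed one standard error, and at most 5 are negative". Balanced pleiotropy is not an example, since shrinking some effects destroys the balance.

The minimax risk under $\mathcal T$ is

$$\mathcal R(\mathcal T)=\inf_{\tilde\theta}\ \sup_{|\theta_0|\le K,\ t\in\mathcal T}E(\tilde\theta-\theta_0)^2 .$$

The estimator $\tilde\theta$ in this benchmark may use both $\mathcal T$ and the true $\gamma$. Ours will use neither.

## 3 Estimation under idiosyncratic pleiotropy

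### 3.1 The bias-variance trade-off

Let $\mathcal F$ be the space of real power series $\Psi(u)=\sum_{k\ge1}c_ku^k$ with $\|\Psi\|^2=\sum_k k!\,c_k^2<\infty$. Define

$$\Delta(t)=\inf\Big\{\|\Psi\|+\frac1{\sqrt p}\sum_{j\in S}\Psi^*(t_j):\ \Psi\in\mathcal F,\ \Psi'(0)=1\Big\}.$$

This is the value of a convex program, and $\Delta(t)\ge1$.

To interpret it, let $\psi$ be a score function with mean zero under $Z\sim N(0,1)$, and let $\Psi(u)=E\psi(Z+u)$. Then $\|\Psi\|$ is the standard deviation of $\psi(Z)$. The second term bounds the bias of the corresponding estimating equation at $t$ and at every shrunken version of $t$. So $\Delta(t)$ is the best trade-off over all scores, in units of $\eta_S^{-1/2}$. The choice $\Psi(u)=u$ corresponds to pooling all additional variants.

### 3.2 The estimator

Let $\hat\theta_V$ be the debiased inverse-variance weighted estimator $\sum_Vx_jy_j/\sum_Vr_j(x_j^2-1)$ (cf. Ye et al., 2021), truncated to $[-K,K]$. Let

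$$\hat\eta_V=1+\sum_Vx_j^2,\qquad\hat\eta_S=1+\sum_Sx_j^2,\qquad\hat\gamma=(2K\hat\eta_S/p)^{1/2}.$$

The *candidates* are the points of the grid $\hat\theta_V+\hat\eta_S^{-1/2}\mathbb Z$ that lie in $[-K,K]$ and in the window

$$|\theta-\hat\theta_V|\le b\,\{\log(2+\hat\eta_S/\hat\eta_V)/\hat\eta_V\}^{1/2},$$

where $b$ is a constant.

A value $\theta$ would require the direct effects $t_j(\theta)=t_j+(\theta_0-\theta)r_j\gamma_j$. We compare candidates through their *capped pleiotropy* $\sum_S\min\{|t_j(\theta)|,h\}$, which the data can bound from below. Let

$$e_j(\theta,\xi)=\exp\{i\xi(y_j-\theta r_jx_j)+\xi^2(1+\theta^2r_j^2)/2\}.$$

Gaussian integration gives

$$E\,e_j(\theta,\xi)=e^{i\xi t_j(\theta)},\qquad E\,(x_j+i\xi\theta r_j)\,e_j(\theta,\xi)=\gamma_je^{i\xi t_j(\theta)}.\tag{1}$$

With $v=1+K^4$, let $\mathcal H$ be the space of real functions $f(u)=\int e^{i\xi u}\tilde f(\xi)\,d\xi$ with $\|f\|_{\mathcal H}^2=\int|\tilde f(\xi)|^2e^{2v\xi^2}d\xi<\infty$. For $d\ge1$ and $h\in\{1,\frac12,\frac14,\dots\}$, define

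$$\ell_d(\theta,h)=\sup_{f,g}\ \sum_{j\in S}\int\Big\{\frac{x_j+i\xi\theta r_j}{\hat\gamma}\tilde f(\xi)-\tilde g(\xi)\Big\}e_j(\theta,\xi)\,d\xi,$$

where the supremum is over pairs satisfying

$$\|f\|_{\mathcal H},\ \|g\|_{\mathcal H}\le\sqrt d,\qquad |f(u)|-g(u)\le\min(|u|,h)\ \text{ for all }u.\tag{2}$$

By (1) and (2), $\ell_d(\theta,h)$ estimates a lower bound for the capped pleiotropy at $\theta$.

Take two distinct candidates $\theta,\theta'$ that are $d$ grid steps apart. We say that $\theta$ *beats* $\theta'$ if, for some $h$,

$$\ell_d(\theta,h)<\kappa d\sqrt p\le\ell_d(\theta',h),$$

where $\kappa$ is a constant. The candidate that reaches the threshold at the smaller cap loses. Since $\ell_d$ is non-decreasing in $h$, two candidates cannot beat each other.

The estimator $\hat\theta$ is the candidate that minimises the largest distance to a candidate it does not beat. Ties go to the smallest value.

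### 3.3 An oracle inequality

**Theorem 1** (Oracle inequality). *There are $b,\kappa,C$, depending only on $K$, such that under Assumptions 1–3, for every $t\in\mathbb R^p$,*

$$E(\hat\theta-\theta_0)^2\le C\min\Big\{\frac{\Delta(t)^2}{\eta_S},\ \frac{\log\rho}{\eta_V}\Big\}.$$

The proof uses pairs of the form $(f,f^2/h)$. Such a pair obeys $|f|-f^2/h\le h/4$ however large $f$ becomes. A score tailored to the true $t$ can therefore refute a rival candidate, whatever pattern of pleiotropy the rival claims. The difficulty is that $f^2/h$ must have bias and variance no larger in order than those of the best score. Lemma S.3 shows that this can always be arranged.

## 4 Optimality under every unlabelled bound

### 4.1 Minimax risk

Write $\Delta(\mathcal T)=\sup_{t\in\mathcal T}\Delta(t)$.

**Theorem 2** (Minimax risk). *Under Assumptions 1–3, for every unlabelled bound $\mathcal T$,*

$$\mathcal R(\mathcal T)\asymp\min\Big\{\frac{\Delta(\mathcal T)^2}{\eta_S},\ \frac1{\eta_V}\Big\}.$$

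The first term measures what the additional variants offer under $\mathcal T$, and the second what the valid set offers. The first is the smaller when $\Delta(\mathcal T)^2\le\rho$. Combining Theorems 1 and 2 gives our main result.

**Corollary 1** (Adaptation to all unlabelled bounds). *Under Assumptions 1–3, for every unlabelled bound $\mathcal T$ with $\Delta(\mathcal T)^2\le\rho$,*

$$\sup_{|\theta_0|\le K,\ t\in\mathcal T}E(\hat\theta-\theta_0)^2\le C\,\mathcal R(\mathcal T).$$

*This covers every $\mathcal T$ with $\mathcal R(\mathcal T)<c/\eta_V$. For all other unlabelled bounds, the inequality holds with $C\log\rho$ in place of $C$.*

The smallest unlabelled bound containing a given $t$ has $\Delta(\mathcal T)=\Delta(t)$. So the comparison extends to an analyst who is handed the unordered list of true direct effects as bounds, together with the true instrument strengths.

### 4.2 Example: few, small and directional effects

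Let $m(\Lambda)=\log(\Lambda+16)/\log\log(\Lambda+16)$.

**Proposition 1** (Size of the trade-off).

*(a) With $\Lambda=p^{-1/2}\sum_S\min(|t_j|,1)$, we have $c(1+\Lambda)/m(\Lambda)^2\le\Delta(t)\le C(1+\Lambda)$.*

*(b) With $1\le k\le p$ and $\Lambda=k/\sqrt p$,*

$$\Delta\big(\{\|t\|_0\le k,\ \|t\|_\infty\le1\}\big)\asymp\frac{1+\Lambda}{m(\Lambda)},\qquad \Delta\big(\{\|t\|_0\le k,\ 0\le t\le1\}\big)\asymp\frac{1+\Lambda}{m(\Lambda)^2}.$$

Thus a sign restriction can improve the rate. The estimator $\hat\theta$ obtains that improvement without being told that the restriction holds.

### 4.3 Limits of adaptation

**Proposition 2** (Limits of adaptation). *Let Assumptions 1–3 hold, except as stated in (c).*

*(a) Every estimator has worst-case risk at least $c\log\rho\cdot\mathcal R(\mathcal T)$ over $\mathcal T=\{0\}$ or over $\mathcal T=\mathbb R^p$.*

*(b) Split $S$ into two parts, each with $\sum\gamma_j^2\ge\eta_S/3$, and suppose one part is valid. Knowing which part, and $\gamma$, gives risk at most $C/\eta_S$. Without knowing which, every estimator has worst-case risk at least $c\rho/\eta_S$.*

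*(c) Drop the last condition of Assumption 2, and take $r_j=1$, $\gamma_1^2=\eta_S/2$ and $\gamma_2=\dots=\gamma_p$. There are two unlabelled bounds with $\mathcal R\le C/\eta_S$ such that every estimator has worst-case risk at least $c\rho/\eta_S$ over one of them.*

Parts (a) and (b) restate in our model the known obstructions of Brown and Low (1996) and Chakraborty and Maity (2026). Part (b) shows that the best instrument set, which focused selection targets, cannot be matched uniformly. In (c), instrument strength itself acts as a label.

## 5 Inference under an unlabelled bound

Define

$$CI(\mathcal T)=\big[\hat\theta\pm C_0\Delta(\mathcal T)\hat\eta_S^{-1/2}\big]\cap\big[\hat\theta_V\pm C_0\hat\eta_V^{-1/2}\big].$$

**Theorem 3** (Honest intervals). *Under Assumptions 1–3, there is $C_0$, depending only on $K$, for which the following hold.*

*(a) With probability at least $0.95$, $\theta_0\in CI(\mathcal T)$ simultaneously for all unlabelled bounds $\mathcal T$ containing the true $t$.*

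*(b) The expected length of $CI(\mathcal T)$ is at most $C\mathcal R(\mathcal T)^{1/2}$.*

*(c) Any interval with $95\%$ coverage over $|\theta_0|\le K$, $t\in\mathcal T$ has worst-case expected length at least $c\mathcal R(\mathcal T)^{1/2}$ over that set.*

An assumption on pleiotropy is therefore needed only to set the width of the interval. Under an unlabelled bound, the order of the achievable gain is the same for inference as for estimation.

## 6 Conclusion

PDZB asked how to use invalid instruments optimally, and what assumptions on pleiotropy are worth. Under Assumptions 1–3, and up to constants, the quantity $\Delta$ answers both questions for every unlabelled bound. One estimator achieves all the resulting gains together.

The constants in our proofs are far too large for practical calibration, and we have not implemented the estimator. The results also do not cover correlated variants, $\rho$ of order $p$, or the further gains available under balanced pleiotropy.

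---

# Supplementary Material: Theoretical Results

## Notation

Let $\alpha=1/(4K)\le1/8$ and $\bar\gamma=(\eta_S/p)^{1/2}$. Sums over $j$ run over $S$ unless stated otherwise. Assumptions 2–3 imply

$$p\ge\rho^{1+4\alpha},\qquad\eta_V\ge p/(K\rho)\ge\rho^{1/K}/K.\tag{S.1}$$

For $\Psi\in\mathcal F$, let $\Psi_n$ be its Taylor polynomial of degree $n$. By the Cauchy–Schwarz inequality, for complex $z$,

$$|\Psi(z)|\le\|\Psi\|e^{|z|^2/2},\qquad|\Psi(z)-\Psi_n(z)|\le\|\Psi\|\Big(\sum_{k>n}|z|^{2k}/k!\Big)^{1/2}.\tag{S.2}$$

## Preliminary lemmas

**Lemma S.1** (Valid estimator). *Let $\mathcal A$ be the event that $\hat\eta_V/\eta_V$ and $\hat\eta_S/\eta_S$ lie in $[1/2,5K]$ and that $\sum_Vr_j(x_j^2-1)\ge\eta_V/(2K)$. Then $P(\mathcal A^c)\le C/\eta_S$, and $P(|\hat\theta_V-\theta_0|>u\eta_V^{-1/2})\le Ce^{-cu^2}$ for all $u>0$.*

*Proof.* Let $W=a'Z+Z'MZ-\operatorname{tr}M$, with $Z$ a standard normal vector. The Gaussian tail bound and the Hanson–Wright inequality give

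$$P(|W|>u)\le4\exp\big[-c\min\{u^2/(\|a\|_2^2+\|M\|_F^2),\ u/\|M\|_{op}\}\big].$$

After centring, each of the three statistics defining $\mathcal A$ has this form. In each case $\|M\|_{op}\le C$, and by Assumption 2, $\|a\|_2^2+\|M\|_F^2$ is at most $C\eta_V$ or $C\eta_S$ as appropriate. Hence $P(\mathcal A^c)\le Ce^{-c\eta_V}$. This is at most $C/\eta_S$, because (S.1) gives $\eta_S\le(K\eta_V)^K\eta_V$.

On $\mathcal A$ we have $|\hat\theta_V-\theta_0|\le2K|W|/\eta_V$, where $W=\sum_V\{x_j(y_j-\theta_0r_jx_j)+\theta_0r_j\}$ has the same form and bounds. This proves the tail bound for $u\le2K\eta_V^{1/2}$. For larger $u$ the probability is zero. ∎

**Lemma S.2** (Approximate roots of a polynomial). *For each integer $q\ge1$ there are constants $T$ and $C_q$ with the following property. Let $P$ be a real polynomial of degree at most $n$, with $P(0)=0$ and $\max_{|z|\le1}|P(z)|\ge1$. Suppose $|P|\le1$ on $[0,T]$ or on $[-T,0]$. Then there is a real polynomial $A$ of degree at most $n/q$ such that $A(0)=1$, $|A(z)|\le C_q$ for $|z|\le1$, and*

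$$|A(u)|\le C_q\,\frac{\{1+P^*(u)\}^{1/q}}{1+|u|}\qquad(u\in\mathbb R).$$

*Proof.* In this proof, constants depend only on $q$. Put $B=30q$ and $T=100e^B$. By reflection, assume $|P|\le1$ on $[0,T]$.

*Step 1: a potential.* Let $\zeta_k$ be the zeros of $1+P^2$ in the lower half-plane, and let $Q(z)=\prod_k(1-z/\zeta_k)$. Then $|Q|^2=1+P^2$ on $\mathbb R$. Define $U(x+iy)=\log|Q(x+i|y|)|$.

Let $\sigma$ be the sum of the Cauchy distributions with centres $\operatorname{Re}\zeta_k$ and scales $|\operatorname{Im}\zeta_k|$. It has no atoms and total mass at most $n$. Poisson's formula, applied to each factor, gives

$$U(z)=\int\log|1-z/x|\,d\sigma(x),\qquad U(u+iy)=\frac1\pi\int\frac{y\,U(x)\,dx}{(x-u)^2+y^2}\quad(y>0).$$

So $U$ is continuous, subharmonic and non-negative, $U(0)=0$, and $U(iy)/y$ is non-increasing in $y>0$. The maximum principle for $P/Q$ in the upper half-plane, and symmetry, give $|P|\le e^U$ on $\mathbb C$.

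*Step 2: $\sigma$ has mass near the origin.* Let $M(R)$ and $\bar M(R)$ be the maximum and the mean of $U$ on $|z|=R$. By Schwarz's lemma, $M(R)\ge\log R$ for $R\ge1$. So there is $R_0\in(0,e^B]$ with $M(R_0)=B$.

The function $w\mapsto U(100R_0w^2)$ is subharmonic on the upper unit half-disc. It is at most $1/2$ on the diameter and at most $M(100R_0)$ on the arc. The harmonic measure of the arc at $w$ is $(2/\pi)\arg\{(1+w)/(1-w)\}\le4|w|/\pi$. Taking $|w|=1/10$ gives $B\le\frac12+\frac{4}{10\pi}M(100R_0)$, so $M(100R_0)\ge6B$.

Set $R=200R_0$. Since $U\ge0$, majorisation by the Poisson integral on the disc gives $\bar M(R)\ge M(R/2)/3\ge2B$. Jensen's formula gives $\bar M(R)-\bar M(R_0)\le\sigma([-R,R])\log200$. Hence

$$\sigma([-R,R])\ge B/\log200\ge5q.\tag{S.3}$$

*Step 3: upper bounds.* Monotonicity of $U(iy)/y$ gives $U(iR)\le200B$ and $U(2iR)-U(iR)\le200B$. The latter difference equals $\frac12\int\log\{1+3R^2/(x^2+R^2)\}\,d\sigma$, so

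$$\int\frac{R^2}{x^2+R^2}\,d\sigma(x)\le C.\tag{S.4}$$

Fix $u\in\mathbb R$ and split the Poisson integral for $U(u+iR)$. If $|x-u|\le|u|$, then $x$ lies between $0$ and $2u$, so $U(x)\le\log\{1+P^*(2u)\}$. Otherwise $x^2+R^2\le4\{(x-u)^2+R^2\}$. Therefore

$$U(u+iR)\le\log\{1+P^*(2u)\}+4U(iR).\tag{S.5}$$

*Step 4: remove the central mass.* Let $J(x)=\log(|u+iR-x|/|iR-x|)$ and $l=\log(1+|u|/R)$. Then $\int J\,d\sigma=U(u+iR)-U(iR)$. On $[-R,R]$ we have $|u+iR-x|\ge(R+|u|)/3$, so $J\ge l-\log5$ there. Let $\sigma'$ be the restriction of $\sigma$ to $|x|>R$. By (S.3)–(S.5),

$$\int J\,d\sigma'\le\log\{1+P^*(2u)\}-5ql+C.$$

*Step 5: discretise.* Move outwards from $R$, and separately from $-R$, placing a point $z_k$ each time a further $\sigma'$-mass $q$ has been passed. Let $\nu$ count these points, and let $A_0(z)=\prod_k(1-z/z_k)$. Its degree is at most $n/q$.

The distribution function of $\nu-\sigma'/q$, normalised to vanish at $0$, is bounded by $1$ in absolute value. The function $J$ vanishes at $\pm\infty$ and satisfies $|J|\le l$. For $u\ne0$ it has only two critical points, the roots of $x(x-u)=R^2$. Its total variation is therefore at most $4l$. Integration by parts gives

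$$\log\frac{|A_0(u+iR)|}{|A_0(iR)|}=\int J\,d\nu\le\frac1q\int J\,d\sigma'+4l\le\frac1q\log\{1+P^*(2u)\}-l+C.$$

Each $z_k$ is at the outer end of its block. So $\log|A_0(iR)|\le(2q)^{-1}\int\log(1+R^2/x^2)\,d\sigma'\le C$ by (S.4). Since $A_0$ has real zeros, $|A_0(u+iy)|$ is non-decreasing in $|y|$. Hence

$$|A_0(u+iy)|\le C\,\frac{\{1+P^*(2u)\}^{1/q}}{1+|u|/R}\qquad(|y|\le R).$$

Take $A(z)=A_0(\lambda z)$ with $\lambda=R_0/(2e^B)$. Then $2\lambda\le1$ and $\lambda/R=1/(400e^B)$, which gives the bound on $\mathbb R$. Also $2\lambda\le R_0$ and $|P|\le e^B$ on $|z|\le R_0$, which gives the bound on the unit disc. ∎

For $D>1$, write $s=D/\sqrt p$ and $L=\log D$. For each $j$ with $|t_j|\ge4s$, put $a_j=\operatorname{sign}(t_j)\min(|t_j|/2,\sqrt L)$, and let $I_j$ be the closed interval between $\operatorname{sign}(t_j)s$ and $a_j$. Call $t$ *$D$-regular* if some $\Psi\in\mathcal F$ satisfies

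$$\|\Psi\|\le100D,\qquad\max_{|z|\le s}|\Psi(z)|\ge s,\qquad\sum_{j:|t_j|\ge4s}\max_{I_j}|\Psi|\le100D\sqrt p.$$

If $D\ge e$, $s\le1$ and $\Delta(t)<D$, then $t$ is $D$-regular, because $\Psi'(0)=1$ implies the middle condition by Cauchy's estimate.

**Lemma S.3** (A score with a well-behaved square). *There are $D_0,C_1,C_2$, depending only on $K$, with the following property. Let $D\ge D_0$ and $D^{1+2\alpha}\le\sqrt p$, and let $t$ be $D$-regular. Then there are a power of two $h\in[D^{-\alpha},1]$ and $f\in\mathcal H$ such that*

*(i) $\|f\|_{\mathcal H}\le\sqrt D$ and $\|f^2/h\|_{\mathcal H}\le\sqrt D$;*

*(ii) $|f(u)-u|\le C_1u^2/h$ for $|u|\le h$;*

*(iii) $\sum_j\{\min(|t_j|,h)+f^*(2t_j)^2/h\}\le C_1D\sqrt p$.*

*Moreover, $\Delta(t)\le C_2D$.*

*Proof.* We choose $D_0$ last, and inequalities below are asserted for $D\ge D_0$. Note that $s\le D^{-2\alpha}$. By Schwarz's lemma, $\max_{|z|\le R}|\Psi|\ge R$ for all $R\ge s$.

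*Step 1: small scales.* Let $N=\lceil4/\alpha\rceil$ and $s\le R\le D^{-\alpha/2}$. By (S.2), $|\Psi-\Psi_N|\le100R/D$ on $|z|\le R$. All norms on polynomials of degree at most $N$ are equivalent. Applying this to $\Psi_N(R\,\cdot)$ and absorbing the remainder gives, for either sign,

$$R\le\max_{|z|\le R}|\Psi|\le C_3\max_{\pm[R/2,R]}|\Psi|.\tag{S.6}$$

Taking $R=2s$ shows that $\Psi^*(a_j)\le C_3\max_{I_j}|\Psi|$. Hence

$$\sum_{j:|t_j|\ge4s}\Psi^*(a_j)\le CD\sqrt p.\tag{S.7}$$

*Step 2: the cap.* Let $q=\lceil500\sqrt v\rceil$, take $T$ from Lemma S.2, and put $\varepsilon=\min\{1/(2C_3),1/(8T)\}$. Let $H$ be the smallest number in $[s,1]$ with $\min\{\Psi^*(H),\Psi^*(-H)\}\le\varepsilon H$. If there is none, set $H=1$.

In both cases $\Psi^*(u)\ge\varepsilon\min(|u|,H)$ for $|u|\ge s$; here (S.6) rules out $H=s$. With (S.7), and since $4sp=4D\sqrt p$, this gives

$$\sum_j\min(|t_j|,H)\le CD\sqrt p.\tag{S.8}$$

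Let $\chi(u)=\sin^4(u)/u^3$. This function is entire of exponential type $4$ and square integrable on $\mathbb R$. For real $u$, $\chi(u)$ lies between $0$ and $u$, $|\chi(u)|\le1$, and $|\chi(u)-u|\le C|u|^3$. If no $H$ as above exists, then $h=1$ and $f=\chi$ satisfy (i)–(iii).

Otherwise (S.6) gives $H>D^{-\alpha/2}$. Let $h$ be the power of two in $[2\varepsilon H,4\varepsilon H)$. Then $8s\le D^{-\alpha}\le h\le H$.

*Step 3: construction.* Let $n=\lceil10L\rceil$. Since $L^k/k!\le(e/10)^k$ for $k>n$, (S.2) gives $|\Psi-\Psi_n|\le CD^{-5}\le h/2$ on $|z|\le\sqrt L$.

Put $P(z)=\Psi_n(2hz)/h$. Then $P(0)=0$ and $\max_{|z|\le1}|P|\ge1$. On one side of the origin, $|P|\le1$ up to distance $H/(2h)\ge T$. Take $A$ from Lemma S.2, and define

$$\omega(u)=\sqrt L\,\chi(u/\sqrt L),\qquad f(u)=\omega(u)\,A\big(\omega(u)/(8h)\big).$$

Lemma S.2 gives

$$|f(u)|\le Ch\,\{1+\Psi^*(\omega(u)/4)/h\}^{1/q}.\tag{S.9}$$

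*Step 4: verification.* Part (ii) follows from $|A(z)-1|\le C|z|$ on the unit disc and $|\omega(u)-u|\le C|u|^3$.

For (iii), if $|t_j|\le h/2$, then (ii) gives $f^*(2t_j)^2/h\le C|t_j|$. If $|t_j|>h/2$ and $u$ lies between $0$ and $2t_j$, then $\omega(u)/4$ lies between $0$ and $a_j$. So (S.9) gives $f^*(2t_j)^2/h\le C\{h+\Psi^*(a_j)\}$, where $h\le2\min(|t_j|,h)$. Summing and using (S.7)–(S.8) proves (iii).

For (i), $f$ is a polynomial in $\omega$ of degree at most $12L/q$. So $f$ and $f^2$ have exponential type at most $96\sqrt L/q$. By (S.2) and Lemma S.2, $|f|\le CD^{2/q}|\omega|$ on $\mathbb R$. The Paley–Wiener and Plancherel theorems give, for $k=1,2$,

$$\|f^k\|_{\mathcal H}\le e^{96^2vL/q^2}\|f^k\|_{L^2}\le CD^{0.04}D^{4/q}L^{5/4}.$$

Since $4/q\le0.01$ and $1/h\le D^{1/8}$, (i) follows.

Finally, in both cases $f(0)=0$ and $f'(0)=1$. By Minkowski's inequality, $\|f\|\le\int|\tilde f(\xi)|e^{\xi^2/2}d\xi\le C\sqrt D$. Also $f^*(t_j)\le C\{\min(|t_j|,h)+f^*(2t_j)^2/h\}$, by (ii) when $|t_j|\le h$ and by $|f|\le h+f^2/h$ otherwise. Hence $\Delta(t)\le C_2D$. ∎

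## Proof of Theorem 1 (Oracle inequality)

*Step 1: reductions.* On $\mathcal A$, the window has half-width of order $b(\log\rho/\eta_V)^{1/2}$. Lemma S.1 then gives $E(\hat\theta-\theta_0)^2\le C\log\rho/\eta_V$. Since $\Delta(t)\ge1$, it remains to treat the case where $\rho$ exceeds a large constant and $\Delta(t)^2\le\rho\log\rho$.

Let $\mathcal B$ be the event that $\theta_0$ lies in the window. Fix $b$ so large that $P(\mathcal A\cap\mathcal B^c)\le C\rho^{-2}$. On $\mathcal B^c$ we have $|\hat\theta-\theta_0|\le2|\hat\theta_V-\theta_0|$. By the Cauchy–Schwarz inequality and Lemma S.1, the complement of $\mathcal A\cap\mathcal B$ contributes at most $C/\eta_S$ to the MSE.

We now work on $\mathcal A\cap\mathcal B$. Some candidate $\theta_*$ is within one grid step of $\theta_0$. Also $\hat\gamma\asymp\bar\gamma$, and $w_j=\gamma_j/\hat\gamma$ lies in $[-1,1]$.

Let $D=\max\{D_1,2\Delta(t)\}$, where $D_1\ge D_0$ is a large constant. Both $D$ and the width of the window in grid steps are at most $\bar d=C(\rho\log\rho)^{1/2}$. By (S.1), $\bar d^{\,1+2\alpha}\le\sqrt p$ for large $\rho$. So Lemma S.3 supplies $h$ and $f$, and all candidates lie in

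$$\Theta=\{\theta:|\theta|\le K,\ |\theta-\theta_0|\le1/\bar\gamma\}.$$

*Step 2: sampling error.* Let $N_0(\theta,\xi)$ and $N_1(\theta,\xi)$ be the centred versions of $\sum_je_j$ and $\bar\gamma^{-1}\sum_j(x_j+i\xi\theta r_j)e_j$. Put

$$\Gamma=p^{-1/2}\Big\{\int\sup_{\theta\in\Theta}\big(|N_0|^2+|N_1|^2\big)e^{-2v\xi^2}d\xi\Big\}^{1/2}.$$

We have $|e_j|\le e^{v\xi^2/2}$, $\partial_\theta e_j=(-i\xi r_jx_j+\xi^2\theta r_j^2)e_j$, and $(Ex_j^8)^{1/8}\le C\bar\gamma$. None of these bounds involves $t_j$. By independence, for $k=0,1$,

$$\|N_k\|_{L^4}+\bar\gamma^{-1}\|\partial_\theta N_k\|_{L^4}\le C\sqrt p\,(1+|\xi|)^3e^{v\xi^2/2}.$$

Now $\sup_\Theta|N_k|\le|N_k(\theta_0,\xi)|+\int_\Theta|\partial_\theta N_k|\,d\theta$, so Minkowski's inequality gives $E\Gamma^4\le C$.

Let $\ell_d^0(\theta,h)$ be the supremum of $\sum_j\{w_jf_1(t_j(\theta))-g_1(t_j(\theta))\}$ over pairs $(f_1,g_1)$ satisfying (2). By (1) and the Cauchy–Schwarz inequality, for all $\theta\in\Theta$ and all $d$,

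$$|\ell_d(\theta,h)-\ell_d^0(\theta,h)|\le C\Gamma\sqrt{dp}.\tag{S.10}$$

*Step 3: the candidate near the truth.* We have $|t_j(\theta_*)-t_j|\le C/\sqrt p$. So (2) and Lemma S.3(iii) give

$$\ell_d^0(\theta_*,h)\le\sum_j\min\{|t_j(\theta_*)|,h\}\le CD\sqrt p.\tag{S.11}$$

*Step 4: distant candidates.* Let $\theta$ be a candidate $d\ge D$ steps from $\theta_*$. Put $s_j=(\theta_0-\theta)r_j\gamma_j$ and $\varsigma=\operatorname{sign}(\theta_0-\theta)$. Then

$$\sum_j\varsigma w_js_j\ge cd\sqrt p,\qquad|s_j|\le Cd/\sqrt p\le Cd^{-2\alpha}\le CD^{-\alpha}h.$$

For large $D_1$, it follows that $|s_j|\le h/2$ and $\sum_js_j^2/h\le CD^{-\alpha}d\sqrt p$.

The pair $(\varsigma f,f^2/h)/(1+C_1)$ satisfies (2). This follows from (i), from $|f|-f^2/h\le h/4$, and from $|f(u)|\le(1+C_1)|u|$ for $|u|\le h$. At $u=t_j(\theta)=t_j+s_j$, we claim that

$$\varsigma w_jf(u)-\frac{f(u)^2}h\ge\varsigma w_js_j-\frac{Cs_j^2}h-C\Big\{\min(|t_j|,h)+\frac{f^*(2t_j)^2}h\Big\}.$$

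If $|t_j|\le h/2$, this follows from (ii). Otherwise $u$ lies between $0$ and $2t_j$, the left side is at least $-h/4-2f^*(2t_j)^2/h$, and $|s_j|\le h/2\le\min(|t_j|,h)$. This proves the claim.

Summing over $j$ and using (iii),

$$\ell_d^0(\theta,h)\ge(cd-CD^{-\alpha}d-CD)\sqrt p\ge2\kappa d\sqrt p.\tag{S.12}$$

The last inequality holds for a small $\kappa$ depending only on $K$, once $D_1$ is large and $d\ge CD$.

*Step 5: conclusion.* By (S.10)–(S.12), $\theta_*$ beats every candidate at least $d_0=C(D+\Gamma^2)$ steps away.

If $\theta_*$ does not beat $\hat\theta$, the two are fewer than $d_0$ steps apart. If it does, then $\hat\theta$ does not beat $\theta_*$. Their distance is then at most the criterion at $\hat\theta$, which is at most the criterion at $\theta_*$, and so is again fewer than $d_0$ steps.

Hence $|\hat\theta-\theta_0|\le C(D+\Gamma^2)\eta_S^{-1/2}$ on $\mathcal A\cap\mathcal B$. Since $E\Gamma^4\le C$ and $D\le C\Delta(t)$, the theorem follows. ∎

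## Proof of Theorem 2 (Minimax risk)

The upper bound follows by using the better of $\hat\theta$ and $\hat\theta_V$.

For the lower bound, fix $t\in\mathcal T$ and let $D=\min\{\Delta(t)/(2C_2),\sqrt\rho\}$. Suppose first that $D\ge D_0$. By (S.1), $D^{1+2\alpha}\le\sqrt p$. Since $\Delta(t)>C_2D$, Lemma S.3 shows that $t$ is not $D$-regular. Put

$$\delta=\frac{D}{100K^{3/2}\eta_S^{1/2}},\qquad s_j=\delta r_j\gamma_j.$$

Then $\delta\le K$ and $|s_j|\le s$ for $j\in S$.

*Step 1: duality.* Let $k$ range over the indices with $|t_k|\ge4s$. For every $j\in S$ and $\Psi\in\mathcal F$,

$$|\Psi(s_j)|\le\frac{\|\Psi\|}{100\sqrt p}+\frac1{100p}\sum_k\max_{I_k}|\Psi|.$$

Indeed, if this failed, then $s_j\ne0$ and we could rescale $\Psi$ so that $|\Psi(s_j)|=|s_j|$. By Schwarz's lemma, this $\Psi$ would make $t$ $D$-regular.

By the Hahn–Banach and Riesz theorems, there are signed measures $\nu_{jk}$ on $I_k$, each of total variation at most $1/(100p)$, such that

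$$\Big|\Psi(s_j)-\sum_k\int\Psi\,d\nu_{jk}\Big|\le\frac{\|\Psi\|}{100\sqrt p}\qquad(\Psi\in\mathcal F).\tag{S.13}$$

*Step 2: two priors.* Let $\nu_j^\pm=\sum_k\nu_{jk}^\pm$, with masses $\pi_j^\pm\le1/100$. Write $[u]$ for a unit mass at $u$, and define the probability measures

$$G_{0j}=\frac{(1+\pi_j^--\pi_j^+)[0]+\nu_j^+}{1+\pi_j^-},\qquad G_{1j}=\frac{[s_j]+\nu_j^-}{1+\pi_j^-}.$$

Under prior 0, the causal effect is $0$ and the direct effects are $t_j'=u_j$, with independent $u_j\sim G_{0j}$. Under prior 1, the causal effect is $\delta$ and $t_j'=u_j-s_j$, with independent $u_j\sim G_{1j}$. In both cases $y_j$ has conditional mean $u_j$.

Let $\mu_{jl}$ be the difference between the $l$-th moments of $G_{1j}$ and $G_{0j}$. By (S.13), $\sum_{l\ge1}\mu_{jl}^2/l!\le10^{-4}/p$. Under prior 0, the density of $y_j$ is at least half the standard normal density. The Hermite expansion then bounds the $\chi^2$ divergence for $y_j$ by $2\sum_l\mu_{jl}^2/l!$.

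The valid variants contribute Kullback–Leibler divergence at most $\delta^2K^2\eta_V/2\le10^{-4}$, and the $x_j$ contribute none. The total is at most $3\times10^{-4}$. By Pinsker's inequality, the two marginal laws of the data are within $0.013$ in total variation.

*Step 3: the priors concentrate on $\mathcal T$.* Say that variant $j$ has label $k$ if $u_j$ is drawn from the component $\nu_{jk}^\pm$. This has probability at most $1/(100p)$. Under either prior, a variant with label $k$ has $t_j'$ between $0$ and $t_k$, and a variant with no label has $t_j'=0$.

Rank the labels of each sign by decreasing $|t_k|$. Suppose that, for each sign and each $l\ge1$, at most $l$ variants have a label among the top $l$. Then the labelled variants can be matched to distinct coordinates of $t$ that have the same sign and are at least as large in magnitude. So $t'\in\mathcal T$. This condition fails with probability at most

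$$2\sum_{l\ge1}\binom p{l+1}\Big(\frac l{100p}\Big)^{l+1}\le2\sum_{l\ge1}(e/100)^{l+1}<0.002.$$

Conditioning on it gives two priors supported on $\mathcal T$, with causal effects $0$ and $\delta$, whose marginal laws are within $0.02$ in total variation.

*Step 4: conclusion.* If instead $D<D_0$, use $t'=0$ with causal effects $0$ and $\delta=1/(100K^{3/2}\eta_S^{1/2})$. The two laws are again within $0.02$.

In both cases $\delta^2\ge c\min\{\Delta(t)^2,\rho\}/\eta_S$. Le Cam's two-point inequality gives $\mathcal R(\mathcal T)\ge0.98\,\delta^2/8$. Taking the supremum over $t\in\mathcal T$ completes the proof. ∎

## Proof of Theorem 3 (Honest intervals)

We have $E\hat\eta_S\le C\eta_S$ and $E\hat\eta_V\le C\eta_V$. By Theorem 1, Lemma S.1 and the Cauchy–Schwarz inequality,

$$E\,\hat\eta_S^{1/2}|\hat\theta-\theta_0|\le C\Delta(t),\qquad E\,\hat\eta_V^{1/2}|\hat\theta_V-\theta_0|\le C.$$

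Markov's inequality gives (a), since $\Delta(t)\le\Delta(\mathcal T)$ whenever $t\in\mathcal T$.

Lemma S.1 gives $E\hat\eta_S^{-1/2}\le C\eta_S^{-1/2}$ and $E\hat\eta_V^{-1/2}\le C\eta_V^{-1/2}$. With Theorem 2, this proves (b).

For (c), take the two priors from the proof of Theorem 2. Under prior 0, an honest interval contains both $0$ and $\delta$ with probability at least $1-0.05-0.05-0.02$. Its expected length is therefore at least $0.88\,\delta$. Take the supremum over $t\in\mathcal T$ and apply Theorem 2. ∎

## Proof of Proposition 1 (Size of the trade-off)

(a) The upper bound uses $\Psi=\sin$. For the lower bound, we may therefore assume $\|\Psi\|\le C(1+\Lambda)$. By (S.2), some $n\le Cm(\Lambda)$ satisfies $|\Psi(u)-\Psi_n(u)|\le|u|/(4n^2)$ on $[-1,1]$. Markov's polynomial inequality gives $1=\Psi_n'(0)\le2n^2\Psi_n^*(u)/|u|$. Hence $\Psi^*(u)\ge\min(|u|,1)/(4n^2)$, which proves the lower bound.

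(b) The one-sided lower bound follows from (a). For the two-sided one, give $t$ exactly $\lfloor k/2\rfloor$ entries equal to each of $1$ and $-1$. Bernstein's inequality $\Psi_n'(0)\le n\max_{[-1,1]}|\Psi_n|$ gives $\Psi^*(1)+\Psi^*(-1)\ge1/(2n)$, as required.

For the upper bounds, let $T_n$ be the Chebyshev polynomial of odd degree $n$. Use $\Psi(u)=\pm T_n(u)/n$ in the two-sided case, and $\Psi(u)=\{1-T_n(1-2u)\}/(2n^2)$ in the one-sided case. These are bounded by $1/n$ on $[-1,1]$ and by $1/n^2$ on $[0,1]$ respectively. Both have $\|\Psi\|\le6^n\sqrt{n!}$. Choose $n\asymp m(\Lambda)$ with $6^n\sqrt{n!}\le C(1+\Lambda)^{1/2}$. ∎

## Proof of Proposition 2 (Limits of adaptation)

(a) The claim is trivial for bounded $\rho$. Let $P_0$ have causal effect $0$ and $t=0$. Let $P_1$ have causal effect $\delta$ and $t_j=-\delta r_j\gamma_j$, where $\delta^2=c\log\rho/\eta_V$. For small $c$, (S.1) gives $\delta\le K$, and $E_0(dP_1/dP_0)^2\le\rho^{1/2}$.

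Suppose $E_0\tilde\theta^2\le\log\rho\cdot\mathcal R(\{0\})\le C\log\rho/\eta_S$. The Cauchy–Schwarz inequality gives $|E_1\tilde\theta|\le C\rho^{-1/4}\delta\le\delta/2$ for large $\rho$. The risk under $P_1$ is then at least $\delta^2/4\ge c\log\rho\cdot\mathcal R(\mathbb R^p)$.

(b) Least squares on the valid part has risk at most $C/\eta_S$. Call the parts $S_1$ and $S_2$, let $\delta=c\eta_V^{-1/2}$, and compare two configurations. In the first, the causal effect is $0$ and $t_j=\delta r_j\gamma_j1\{j\in S_2\}$. In the second, it is $\delta$ and $t_j=-\delta r_j\gamma_j1\{j\in S_1\}$. The data on $S$ have the same law under both, and the laws on $V$ are within $1/2$ in total variation. Le Cam's inequality gives risk at least $c\delta^2$, which is of order $\rho/\eta_S$.

(c) Use the same two configurations with $S_1=\{1\}$. They lie in $\{\|t\|_\infty\le\delta|\gamma_2|\}$ and $\{\|t\|_1\le\delta|\gamma_1|\}$ respectively. Over the first set use $y_1/\gamma_1$, and over the second use the mean of $y_j/\gamma_j$ for $j\ge2$. Each has risk at most $2/\eta_S+\delta^2/(p-1)\le C/\eta_S$. The lower bound is the one in (b). ∎
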